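# A Short Proof of the Delay Formula for Sequential Detection of Interacting Faults

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two subsystems are monitored through a common signal, a fault in either one disturbs the test for the other. Rajagopal, Nguyen, Coleri Ergen and Varaiya proposed a procedure, STIE, in which a subsystem drops the common signal once its neighbor raises an alarm. Their main theorem gives the asymptotic moments of its detection delay. We prove that theorem from the strong law of large numbers, one geometric series and dominated convergence. The proof uses no change of measure, false alarm estimate or large deviation comparison of stopping times, and it removes the quick convergence hypothesis. We also show that the original statement must exclude some extremely heavy-tailed priors. A separate short argument strengthens the accompanying lower bound and shows that STIE cannot keep both false alarm probabilities at their nominal order.

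## I. INTRODUCTION

Sensors in a network are often checked by comparing their readings. A disagreement reveals that a sensor has failed, but not which one. Rajagopal, Nguyen, Coleri Ergen and Varaiya [1] modeled this situation as a Bayesian change point problem with interacting faults. This paper gives a short proof of their delay theorem.

**Single faults.** Shiryaev's rule [2] stops when the posterior odds of a change reach $(1-\alpha)/\alpha$. Its false alarm probability is at most $\alpha$. Under mild conditions its delay is asymptotic to $|\log\alpha|/(q+d)$, where $q$ is the Kullback–Leibler information per observation and $d$ is the tail exponent of the prior [3].

**Interacting faults.** In the model of [1], each of two subsystems has a private sequence that changes at its own fault. Both also see a shared sequence that changes at the earlier fault. Under STIE (stopping time with information exchange), each runs Shiryaev's rule on its private and shared data. After the first alarm, the other subsystem falls back on its private data.

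### A. Our contributions

Theorem 5 of [1] states that the $m$-th moment of the delay of subsystem 1 is asymptotic to

$$(1-\delta_\alpha)\left[\frac{|\log\alpha|}{q(X)+q(Z)+d_1}\right]^m+\delta_\alpha\left[\frac{|\log\alpha|}{q(X)+d_1}\right]^m .$$

Here $X$ is the private sequence, $Z$ is the shared one, and $\delta_\alpha$ is the probability that subsystem 2 stops first.

The proof in [1] establishes upper and lower bounds separately. It draws on all six lemmas of that paper and on its two false alarm theorems, including a five-part large deviation argument. We know of no other proof.

Theorem 1 below obtains the formula in three steps.

1. Shiryaev's statistic factors into three terms whose growth is immediate. This gives the almost sure asymptotics of its crossing time, whichever subsystem fails first.
2. One random variable, free of $\alpha$, dominates the normalized delay. It can be crude, because the first step has already found the constant.
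3. A deterministic inequality passes from the two Shiryaev rules to STIE.

We need only finite Kullback–Leibler information, where [1] assumes $r$-quick convergence for some $r\ge m$. For the prior-averaged delay we use a summability condition, which holds whenever the fault time has finite mean. Proposition 1 deals with the remaining priors. For them the single fault asymptotics asserted in [1] can be false, and whenever they are true the STIE formula still follows.

Theorem 2 is a short proof of a stronger form of the lower bound of [1]. Corollary 2 uses it to correct the false alarm claim made there for STIE. Neither is needed for Theorem 1.

### B. Related work

The single fault asymptotics are due to Tartakovsky and Veeravalli [3], with extensions by Tartakovsky [4], [5]. These papers match a change of measure lower bound with a sharp upper bound. The upper bound comes from quick or complete convergence, renewal theory or a blocking argument.

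Our single fault ingredients have precedents. The factorization in Lemma 1 is the one used for nonlinear renewal theory in [3] and [4, Section 4.2.2]. Proving an almost sure limit first and moment convergence second is the approach of Baum and Veeravalli [6], Dayanik, Powell and Yamazaki [7], and Dayanik and Yamazaki [8]. Theorem 2 of [4] and its proof contain our condition on the prior, the bound of the statistic by one summand, and the observation that the lower tail of a log-likelihood ratio is automatically light. We exploit that observation through the Bhattacharyya case of Chernoff's bound [9]. What we add is that these ingredients, together with inequality (10), replace the whole analysis of the interaction in the delay theorem.

Amini and Nguyen [10, Theorem 1 and Remark 3] showed that shared data give no first order gain in detecting an individual fault, assuming geometric priors and bounded log-likelihood ratios. Theorem 2 is the corresponding lower bound without those assumptions. Its proof is the change of measure method of Lai [11].

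### C. Paper organization

Section II fixes the model, and Section III defines STIE and states the results. Sections IV and V contain examples and discussion. The proofs are in Section VI, where parts B–D give the entire proof of the delay theorem. The Appendix treats very heavy-tailed priors.

## II. PROBLEM STATEMENT AND NOTATION

The fault times $\lambda_1,\lambda_2\in\{1,2,\dots\}$ are independent, with priors $\pi_1,\pi_2$. Throughout, the tails $\Pi^u_n=\mathbb P(\lambda_u>n)$ are positive and satisfy

$$-\tfrac1n\log\Pi^u_n\to d_u\in[0,\infty),\qquad u=1,2. \tag{1}$$

Given the fault times, all the observations $X_n,Y_n,Z_n$, $n\ge1$, are independent. The density of $X_n$ is $f_0^X$ for $n<\lambda_1$ and $f_1^X$ for $n\ge\lambda_1$. In the same way $Y$ changes at $\lambda_2$, and $Z$ changes at $\lambda_1\wedge\lambda_2$. The two laws of each sequence are mutually absolutely continuous. Put

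$$r_i(X)=\log\frac{f_1^X(X_i)}{f_0^X(X_i)},\qquad R_n^k(X)=\sum_{i=k}^n r_i(X),\qquad q(X)=\int f_1^X\log\frac{f_1^X}{f_0^X},$$

with empty sums equal to zero. We use the same notation for $Y$ and $Z$, and write $R_n^k(X,Z)=R_n^k(X)+R_n^k(Z)$. As in [1], the numbers $q(X),q(Y),q(Z)$ are positive and finite.

Let $\mathbb P_{k_1,k_2}$ be the law with the fault times fixed at $k_1,k_2$, where $\infty$ means no fault. Replacing a subscript $k_u$ by $\lambda_u$ means averaging over $\pi_u$.

### A. Performance metrics

We treat two cases together. In the *fixed case*, $\mathbb P=\mathbb P_{k_1,k_2}$ with $k_1,k_2$ finite. In the *Bayesian case*, $\mathbb P=\mathbb P_{\lambda_1,\lambda_2}$. In both, $\mathbb P^\infty$ denotes the law obtained by setting the second fault time to $\infty$.

The false alarm probability of a rule $\nu$ for subsystem 1 is $\mathbb P(\nu<\lambda_1)$. Its delay moments are

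$$D_m(\nu)=\mathbb E[(\nu-\lambda_1)^m\mid\nu\ge\lambda_1],$$

and $D_m^\infty(\nu)$ is the same quantity under $\mathbb P^\infty$. The symbol $\sim$ means that the ratio of the two sides tends to 1 as $\alpha\to0$.

## III. STIE AND ITS PERFORMANCE

Subsystem 1 computes the statistics

$$\Lambda_n(X,Z)=\frac1{\Pi_n^1}\sum_{k=1}^n\pi_1(k)e^{R_n^k(X,Z)},\qquad \Lambda_n(X)=\frac1{\Pi_n^1}\sum_{k=1}^n\pi_1(k)e^{R_n^k(X)}.$$

Let $\nu_1$ and $\tilde\nu_1$, respectively, be the first times at which they are at least $B_\alpha=(1-\alpha)/\alpha$. Define $\nu_2$ and $\tilde\nu_2$ likewise from $Y$, $Z$ and $\pi_2$. The STIE rule for subsystem 1 is

$$\bar\nu_1=\begin{cases}\nu_1,&\nu_1\le\nu_2,\\ \max(\tilde\nu_1,\nu_2),&\nu_1>\nu_2.\end{cases}\tag{2}$$

Every definition and result for subsystem 1 has a symmetric counterpart for subsystem 2.

### A. Performance analysis: detection delay

**Definition 1** (Rates and delay constants). *Set*

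$$I_1=q(X)+q(Z)+d_1,\qquad \tilde I_1=q(X)+d_1,\qquad L_1^\alpha=\frac{|\log\alpha|}{I_1},\qquad \tilde L_1^\alpha=\frac{|\log\alpha|}{\tilde I_1}.$$

**Theorem 1** (Delay of STIE; Theorem 5 of [1]). *Let $m>0$ and $\delta_\alpha=\mathbb P(\nu_1>\nu_2)$. In the Bayesian case assume*

$$\sum_k\pi_1(k)\,|\log\pi_1(k)|^m<\infty. \tag{3}$$

*Then, in both the fixed and the Bayesian case,*

$$D_m^\infty(\nu_1)\sim(L_1^\alpha)^m,\qquad D_m^\infty(\tilde\nu_1)\sim(\tilde L_1^\alpha)^m, \tag{4}$$

$$D_m(\bar\nu_1)\sim(1-\delta_\alpha)\,D_m^\infty(\nu_1)+\delta_\alpha\,D_m^\infty(\tilde\nu_1). \tag{5}$$

Condition (3) holds for every $m$ if $\mathbb E\lambda_1<\infty$, and in particular if $d_1>0$ (Section VI-A). Finiteness of $\mathbb E\lambda_1$ is not listed in the theorem of [1], but it is used in the last line of the proof of Lemma 6 there. The next result shows that some condition is needed, and that (3) costs us no case in which the statement of [1] is true.

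**Proposition 1** (Priors without condition (3)). *Consider the Bayesian case.*

(a) *For any prior satisfying (1), if (4) holds then so does (5).*

(b) *There is a model satisfying (1), with bounded log-likelihood ratios, in which (4) fails for every $m\ge1$.*

For comparison, the next theorem bounds the delay of any rule with false alarm probability of order $\alpha$.

**Theorem 2** (Lower bound). *Let $\nu=\nu(\alpha)$ be stopping times for the full data $(X,Y,Z)$. Suppose that, for some fixed finite $j$,*

$$\mathbb P_{\lambda_1,j}(\nu<\lambda_1,\ j<\lambda_1)=O(\alpha). \tag{6}$$

*Then, in both cases, $\mathbb P(\nu\le(1-\epsilon)\tilde L_1^\alpha)\to0$ for every $\epsilon\in(0,1)$, and $D_m(\nu)\ge(\tilde L_1^\alpha)^m(1+o(1))$ for every $m>0$.*

Condition (6) follows from $\mathbb P_{\lambda_1,j}(\nu<\lambda_1)=O(\alpha)$. It also follows from $\mathbb P_{\lambda_1,\lambda_2}(\nu<\lambda_1,\lambda_2<\lambda_1)=O(\alpha)$, on choosing $j$ with $\pi_2(j)>0$. These cover the two classes of rules in Theorem 4 of [1]. Since $\tilde L_1^\alpha>L_1^\alpha$, that theorem follows by applying Theorem 2 to a near-minimizer for each $\alpha$.

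### B. Performance analysis: false alarm

The error coupling probability of [1] is

$$\xi_1=\mathbb P_{\lambda_1,\lambda_2}(\bar\nu_1\le\bar\nu_2,\ \lambda_2\le\bar\nu_1<\lambda_1),$$

and $\xi_2$ is defined symmetrically. The procedure is called *regular* if both tend to zero, and *strong* if both are $O(\alpha)$.

**Corollary 1.** *STIE is regular. Moreover, $\delta_\alpha\to0$ if $I_1>I_2$, and $\delta_\alpha\to1$ if $I_1<I_2$.*

**Corollary 2.** *The Bayesian false alarm probabilities of $\bar\nu_1$ and $\bar\nu_2$ are not both $O(\alpha)$. Consequently STIE is never strong.*

Regularity is Theorem 3(a) of [1]. Corollary 2 shows that the final conclusion of Theorem 3(b) there, that STIE is strong, never occurs. The optimality claim in Remark 2 of [1] depends on that conclusion. The delay formula does not.

## IV. EXAMPLES

Let all observations be Gaussian with unit variance, and let the faults shift the means by $\mu_X,\mu_Y,\mu_Z>0$. Then $q(X)=\mu_X^2/2$, and similarly for $Y$ and $Z$. Give both faults the same geometric prior, with tail exponent $d$.

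If $\mu_X>\mu_Y$, Theorem 1 and Corollary 1 give mean delays asymptotic to $L_1^\alpha$ and $\tilde L_2^\alpha$. The subsystem with the better private data receives the whole benefit of the shared data, even when it fails second.

Now take $\mu_X=\mu_Y=2$ and $\mu_Z=1$. The rate $r_b^*$ in Theorem 3(b) of [1] equals $4(3/2+d)/5>1$ for both subsystems. The numerical criterion given there for a strong procedure is therefore met, yet by Corollary 2 the procedure is not strong.

## V. DISCUSSION

The interaction is easy to handle because the fault times stay fixed while the threshold grows. An earlier fault in subsystem 2 alters only finitely many observations of subsystem 1, so it cannot alter a growth rate. It affects the first order delay only through the event $\{\nu_1>\nu_2\}$.

The proof of Theorem 1 uses no property of $\nu_2$. The theorem therefore holds with any random time in its place, such as an alarm that arrives late or comes from a different test. We do not determine the limit of $\delta_\alpha$ when $I_1=I_2$, and the theorem does not require it.

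## VI. PROOFS

### A. Technical assumptions

Condition (1) is Assumption VII.1 of [1], with the logarithm that is missing from its display but used in its proofs. We use none of Assumptions VII.2–VII.5.

To check (3), note that $x|\log x|^m\le C\sqrt x$ on $(0,1]$. The terms with $\pi_1(k)<k^{-4}$ therefore sum to at most $C\sum k^{-2}$. The other terms sum to at most $4^m\,\mathbb E(\log\lambda_1)^m$, which is finite when $\mathbb E\lambda_1<\infty$.

In the two lemmas we work under $\mathbb P_{k_1,k_2}$ with $k_1<\infty$ and $k_2\le\infty$. The pair $(\nu,I)$ is either $(\nu_1,I_1)$ or $(\tilde\nu_1,\tilde I_1)$. We write $\Lambda_n$ and $R_n^k$ for the corresponding statistic and log-likelihood ratio.

### B. Lemma 1 (Crossing time)

**Lemma 1.** *Almost surely, $\nu/|\log\alpha|\to1/I$ as $\alpha\to0$.*

*Proof:* Put $S_n=R_n^1$. From time $k_1$ on, its increments are i.i.d. with mean $I-d_1>0$, whatever $k_2$ is. By the strong law, $S_n/n\to I-d_1$. In particular $S_n$ is bounded below. Now factor

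$$\Lambda_n=\frac1{\Pi_n^1}\cdot e^{S_n}\cdot\sum_{k=1}^n\pi_1(k)e^{-S_{k-1}}.$$

Since $e^{-S_{k-1}}$ is bounded in $k$, the last sum increases to a finite positive limit. With (1) this gives $n^{-1}\log\Lambda_n\to I$.

Hence $\nu$ is finite. Also $\nu\to\infty$ as $\alpha\to0$, because each $\Lambda_n$ is finite. Dividing

$$\log\Lambda_{\nu-1}<\log B_\alpha\le\log\Lambda_\nu$$

by $\nu$ gives $(\log B_\alpha)/\nu\to I$, and $\log B_\alpha\sim|\log\alpha|$. ∎

### C. Lemma 2 (Domination)

Define $c$ by $e^{-c}=\int\sqrt{f_0^Xf_1^X}$. The two laws are distinct and equivalent, so $0<c<\infty$ by the Cauchy–Schwarz inequality.

**Lemma 2.** *Let $k\ge k_1$ with $\pi_1(k)>0$, and put $M_k=\sup_{j\ge0}\,(cj-R^k_{k+j-1})\ge0$. Then*

$$c\,(\nu-k)^+\le|\log\alpha|+|\log\pi_1(k)|+M_k,\qquad \mathbb E_{k_1,k_2}\,e^{M_k/2}\le\frac1{1-e^{-c/2}}. \tag{7}$$

*Proof:* If $\nu=k+j$ with $j\ge1$, then keeping one summand of the statistic gives

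$$1/\alpha>\Lambda_{k+j-1}\ge\pi_1(k)e^{R^k_{k+j-1}}\ge\pi_1(k)e^{cj-M_k}.$$

This is the first bound. For $i\ge k_1$ we have $\mathbb E_{k_1,k_2}e^{-r_i(X)/2}=e^{-c}$ and $\mathbb E_{k_1,k_2}e^{-r_i(Z)/2}\le1$. Bounding the supremum by a sum and using independence,

$$\mathbb E_{k_1,k_2}\,e^{M_k/2}\le\sum_{j\ge0}e^{cj/2}e^{-cj}=\frac1{1-e^{-c/2}}.\qquad∎$$

### D. Proof of Theorem 1

Take $\alpha\le1/e$ and write

$$U(\nu)=\left(\frac{(\nu-\lambda_1)^+}{|\log\alpha|}\right)^m,\qquad a=I_1^{-m},\qquad\tilde a=\tilde I_1^{-m}.$$

Note that $0<a<\tilde a$.

**The two Shiryaev rules.** This step applies under both $\mathbb P$ and $\mathbb P^\infty$. Lemma 1, applied conditionally on the fault times, gives $U(\nu_1)\to a$ and $U(\tilde\nu_1)\to\tilde a$ almost surely.

Let $\kappa$ be the first $k\ge\lambda_1$ with $\pi_1(k)>0$. It is a finite constant in the fixed case, and it equals $\lambda_1$ in the Bayesian case. For either rule, Lemma 2 gives

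$$U(\nu)\le\left(\kappa-\lambda_1+\frac{1+|\log\pi_1(\kappa)|+M_\kappa}{c}\right)^m. \tag{8}$$

The right side does not depend on $\alpha$. It is integrable by (7) and, in the Bayesian case, (3). By dominated convergence,

$$\mathbb E|U(\nu_1)-a|+\mathbb E|U(\tilde\nu_1)-\tilde a|\to0. \tag{9}$$

**The composite rule.** Let $A=\{\nu_1>\nu_2\}$. Outside $A$ we have $\bar\nu_1=\nu_1$. On $A$, definition (2) gives $\tilde\nu_1\le\bar\nu_1\le\max(\nu_1,\tilde\nu_1)$. Since $U$ is nondecreasing and $a<\tilde a$, on $A$ we get

$$U(\tilde\nu_1)-\tilde a\ \le\ U(\bar\nu_1)-\tilde a\ \le\ \max\{U(\nu_1)-a,\ U(\tilde\nu_1)-\tilde a\}.$$

Therefore, both on and outside $A$,

$$\big|U(\bar\nu_1)-a\,\mathbb I_{A^c}-\tilde a\,\mathbb I_A\big|\le|U(\nu_1)-a|+|U(\tilde\nu_1)-\tilde a|. \tag{10}$$

Taking expectations and using (9),

$$\mathbb E\,U(\bar\nu_1)=a(1-\delta_\alpha)+\tilde a\,\delta_\alpha+o(1). \tag{11}$$

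The main term is at least $a>0$, so the error is also a relative $o(1)$.

**Conditioning.** For any rule, $D_m(\nu)=|\log\alpha|^m\,\mathbb E\,U(\nu)/\mathbb P(\nu\ge\lambda_1)$, and likewise under $\mathbb P^\infty$. By Lemma 1, $\nu_1$ and $\tilde\nu_1$ tend to infinity almost surely, and so does $\bar\nu_1\ge\min(\nu_1,\tilde\nu_1)$. The denominators therefore tend to 1. Now (9) under $\mathbb P^\infty$ gives (4), and (11) together with (4) gives (5). ∎

### E. Proof of Theorem 2

Let $n=\lfloor(1-\epsilon)\tilde L_1^\alpha\rfloor$, and take $\alpha$ small enough that $n\ge j$. For every $k>n$, the event $\{\nu\le n\}$ has the same probability under $\mathbb P_{k,j}$ as under $\mathbb P_{\infty,j}$. So (6) gives

$$\Pi_n^1\,\mathbb P_{\infty,j}(\nu\le n)=\mathbb P_{\lambda_1,j}(\nu\le n<\lambda_1)=O(\alpha).$$

Fix finite $k_1,k_2$. Let $\ell_n$ be the log-likelihood ratio of $\mathbb P_{k_1,k_2}$ to $\mathbb P_{\infty,j}$ for the data up to time $n$. Under both measures $Y$ and $Z$ have changed by time $\max(k_2,j)$. Thus $\ell_n$ differs from $R_n^{k_1}(X)$ by a fixed finite set of terms, and $\ell_n/n\to q(X)$ almost surely under $\mathbb P_{k_1,k_2}$.

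With $\theta=q(X)+\epsilon\tilde I_1$,

$$\mathbb P_{k_1,k_2}(\nu\le n)\le\mathbb P_{k_1,k_2}(\ell_n>n\theta)+e^{n\theta}\,\mathbb P_{\infty,j}(\nu\le n).$$

The first term tends to zero. By (1), the second is at most

$$O(\alpha)\exp\{n((1+\epsilon)\tilde I_1+o(1))\}\le\alpha^{\epsilon^2+o(1)}\to0.$$

This proves the first claim in the fixed case. Bounded convergence over $(k_1,k_2)$ gives the Bayesian case.

Finally, for $\epsilon<1/2$,

$$D_m(\nu)\ge\big((1-2\epsilon)\tilde L_1^\alpha\big)^m\ \mathbb P\big(\nu>(1-\epsilon)\tilde L_1^\alpha,\ \lambda_1\le\epsilon\tilde L_1^\alpha\big).$$

The probability tends to 1, and $\epsilon$ is arbitrary. ∎

### F. Proofs of the corollaries

*Corollary 1.* Since $\bar\nu_u\to\infty$ almost surely, $\xi_u\le\mathbb P_{\lambda_1,\lambda_2}(\bar\nu_u<\lambda_u)\to0$. Lemma 1 gives $\nu_1/\nu_2\to I_2/I_1$ almost surely, which yields the limits of $\delta_\alpha$. ∎

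*Corollary 2.* Suppose both false alarm probabilities are $O(\alpha)$. Choose $\epsilon>0$ with $1/I_u<(1-\epsilon)/\tilde I_u$ for $u=1,2$. By Lemma 1 and Theorem 2, with probability tending to 1,

$$\nu_u\le(1-\epsilon)\tilde L_u^\alpha<\bar\nu_u\qquad\text{for both }u.$$

This is impossible, because $\bar\nu_u=\nu_u$ for at least one $u$.

For the second claim, let $\nu$ be $\nu_1$ or $\tilde\nu_1$. Under $\mathbb P_{\lambda_1,\infty}$, the posterior probability of $\{\lambda_1>n\}$ given the data used by $\nu$ is $1/(1+\Lambda_n)$. This is at most $\alpha$ on $\{\nu=n\}$, so

$$\mathbb P_{\lambda_1,\infty}(\nu<\lambda_1)\le\alpha. \tag{12}$$

By (2), the event $\{\bar\nu_1<\lambda_1\}$ is covered by $\{\tilde\nu_1<\lambda_1\}$, $\{\nu_1<\lambda_1\wedge\lambda_2\}$ and the event defining $\xi_1$. The first two involve only observations unaffected by the second fault, so (12) bounds the probability of each by $\alpha$. The false alarm probability of $\bar\nu_u$ is thus at most $2\alpha+\xi_u$. Hence $\xi_1$ and $\xi_2$ cannot both be $O(\alpha)$. ∎

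## APPENDIX

### A. Proof of Proposition 1

**(a)** Condition (3) was used only to obtain (9), so it suffices to derive (9) from (4). Let $(U,u)$ be $(U(\nu_1),a)$ or $(U(\tilde\nu_1),\tilde a)$.

By Lemma 1 and bounded convergence, $(u-U)^+$ tends to zero in mean under both $\mathbb P$ and $\mathbb P^\infty$. By (4) and the conditioning step of Section VI-D, $\mathbb E^\infty U\to u$. Hence $\mathbb E^\infty(U-u)^+\to0$.

Now fix $\lambda_1=k_1$ and move the second fault from $\infty$ to $k_2$. Among the variables that determine $U$, this affects only the $r_i(Z)$ with $k_2\le i<k_1$. The new law of each has the increasing density $e^x$ with respect to the old law, so it is stochastically larger. The variables are independent, and $U$ is nonincreasing in each of them. Averaging over the fault times,

$$\mathbb E(U-u)^+\le\mathbb E^\infty(U-u)^+\to0.$$

This proves (9).

**(b)** Take all log-likelihood ratios bounded by 1 in absolute value. By Hoeffding's inequality, the quick convergence assumed in [1] then holds for every $r$. Let $\Pi_n^1=(\log(n+e))^{-1/2}$, so that $d_1=0$ and $\pi_1(k)\le1/k$. For a large integer $t$, put $\alpha=1/t$ and $n=\lceil e^{2t}\rceil$.

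The event $E_k=\{k\le\tilde\nu_1<k+t\}$ depends only on $X_1,\dots,X_{k+t-1}$, so $\mathbb P_{k,\infty}(E_k)\le e^t\,\mathbb P_{\infty,\infty}(E_k)$. Each outcome lies in at most $t$ of the events $E_k$. Therefore

$$\mathbb P^\infty(\lambda_1>n,\ 0\le\tilde\nu_1-\lambda_1<t)\le\frac{e^t}{n}\sum_k\mathbb P_{\infty,\infty}(E_k)\le te^{-t}.$$

Together with (12), this gives

$$\mathbb P^\infty(\tilde\nu_1-\lambda_1\ge t)\ge\Pi_n^1-\frac1t-te^{-t}\sim(2t)^{-1/2}.$$

For $m\ge1$, $D_m^\infty(\tilde\nu_1)$ is thus at least of order $t^{m-1/2}$, whereas $(\tilde L_1^\alpha)^m$ is of order $(\log t)^m$. ∎

### B. The other way of averaging the delay

Definition 3 of [1] also writes the Bayesian delay as the prior average of the fixed-case delays. This differs in general from $D_m$, but under (3) it has the same asymptotics. We take a delay conditioned on a null event to be zero.

Let $\pi_1(k_1)>0$. Under $\mathbb P_{k_1,k_2}$, the event $\{\bar\nu_1\ge k_1\}$ depends only on observations before time $k_1$. It is therefore independent of the variables $M_{k_1}$ of both rules. Since $\bar\nu_1\le\max(\nu_1,\tilde\nu_1)$, Lemma 2 bounds the fixed-case delay, for $\alpha\le1/e$, by

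$$C\,|\log\alpha|^m\,(1+|\log\pi_1(k_1)|)^m,$$

where $C$ depends only on $c$ and $m$. By (3) and dominated convergence, the fixed case of Theorem 1 can be averaged over $(k_1,k_2)$. The fixed-case values of $\delta_\alpha$ average to the Bayesian one, so the same formula results. The same argument applies to $\nu_1$ and $\tilde\nu_1$ under $\mathbb P^\infty$.
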